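# A polynomially competitive scenario decomposition algorithm with nonlinear multipliers for 0-1 stochastic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a 0-1 stochastic program with $n$ first stage variables and $N$ scenarios, and a family of at most $2^k$ possible cuts, linear or not. Given the family and a number $C$, our algorithm attains the best lower bound that any $C$ valid cuts from the family can prove. It solves $O(n^2kC)$ subproblems per scenario in $n$ rounds of coordination. If $C$ cuts suffice to certify the lexicographically first optimal solution, it finds and certifies that solution. The subproblems carry nonlinear multipliers and are assumed to be solved exactly. We also prove three lower bounds. The subproblem count is optimal in the worst case up to a factor $O(n^3)$. The number of rounds can be reduced to order $n/\log n$ with polynomial communication, and no further. With linear multipliers no polynomial guarantee is possible, even against branch and bound.

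## 1 Introduction

This paper concerns stochastic programs with finitely many scenarios,

$$\min\Big\{F(x):=\sum_{i=1}^N f_i(x):\ x\in X\subseteq\{0,1\}^n\Big\}, \tag{1}$$

where $X\neq\emptyset$ and $f_i(x)$ is the probability-weighted cost of decision $x$ in scenario $i$. In a two-stage model, $f_i(x)$ includes the optimal value of a recourse problem, which may be large, nonlinear and mixed-integer. We assume only that each $f_i$ is finite and has a known lower bound, and we normalize so that $f_i\ge0$.

Scenario decomposition methods solve (1) through subproblems that involve one scenario each,

$$\min\{f_i(x)-\rho(x):\ x\in Y\},\qquad \emptyset\ne Y\subseteq X. \tag{2}$$

We call the function $\rho$ a multiplier. Linear multipliers that sum to zero over the scenarios give the usual Lagrangian bound, which in general leaves a gap. Carøe and Schultz [8] close the gap by branching. Ahmed [1] evaluates the subproblem solutions and deletes them from $Y$, which yields an exact method that needs little coordination between processors. Lagrangian cuts [9, 19] collect the results of (2) in a master problem. Cifuentes, Dey and Xu [10] and Zhang and Jiang [18] show that nonlinear multipliers remove the gap altogether.

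Little is known about the work these methods need. The general guarantees amount to enumerating $X$. Dey, Molinaro and Xu [11] recently proved a quasi-polynomial bound for branch and price on random packing instances. Some instances do require enumeration, so the natural general goal is to be efficient on every instance on which some choice of multipliers, cuts and branches would have been efficient. The closest result of this kind that we know is due to Fagin, Lotem and Naor [12]. Their threshold algorithm is essentially Ahmed's method with zero multipliers. It is instance optimal among algorithms that read each scenario's solutions in order of cost and evaluate only solutions found in this way. That comparison class has no multipliers, cuts or branching.

We achieve the goal, up to polynomial factors, against all exact methods based on (2). Suppose that such a method, even one tailored to the instance, identifies the lexicographically first optimal solution with $C$ subproblems. Suppose also that each subproblem and its value can be written with $k$ bits in a fixed language. Given $k$ and $C$, our algorithm does the same with $O(n^2kC)$ subproblems per scenario. It uses $n$ rounds of coordination and a final evaluation, whatever $N$, $k$ and $C$ are. We are not aware of an earlier guarantee of this kind for (1).

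The idea is a counterpart of Ahmed's. His bounds hold for all but a few *solutions*. We use lists of trial cuts, possibly all invalid, such that every solution satisfies all but a few of the *cuts*. The corresponding multiplier is an order statistic.

Several ingredients are borrowed. Testing a vote among the remaining hypotheses is the halving method of learning theory [14], and sampling the voters with an NP oracle is due to Bshouty et al. [7]. Conversions of short certificates into communication protocols go back to Aho, Ullman and Yannakakis [2]; see [13] for classification problems. Assadi, Karpov and Zhang [5] proved a tradeoff between rounds and communication for distributed linear programming that has the same shape as ours.

Section 2 presents the algorithm and the main result, Proposition 2. Section 3 proves the lower bounds. Section 4 shows that the work outside the scenario subproblems takes polynomial time given a 0-1 solver.

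## 2 A Competitive Decomposition Algorithm

We order pairs $(v,x)\in\mathbb R\times X$ by $v$, breaking ties by the lexicographic order on $x$. Let $x^*$ be the point with the smallest pair $(F(x),x)$. Solving (1) will mean finding $x^*$. Section 3 explains why a convention on ties is needed.

A function $g:X\to\mathbb R$ is a *valid cut* for scenario $i$ if $g\le f_i$. Consider a collection of valid cuts, each assigned to a scenario. Let $g_i$ be the maximum of zero and the cuts assigned to $i$, and let $G=\sum_i g_i$. The *bound* of the collection is $\min_X G$. The collection is a *certificate* if

$$(G(x),x)>(F(x^*),x^*)\qquad\forall\,x\in X\setminus\{x^*\}. \tag{3}$$

A subproblem (2) with optimal value $v$ yields the valid cut that equals $\rho+v$ on $Y$ and zero elsewhere. Evaluating a solution is the case $|Y|=1$. Call a method *exact* if it accesses the functions $f_i$ only through the optimal values and solutions of (2), and its output is correct for all nonnegative $f_1,\dots,f_N$ and all choices of optimal solutions in (2).

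**Proposition 1** *If an exact method returns $x^*$ after $C$ subproblems, then their $C$ cuts form a certificate. If it returns a lower bound, then the bound of these cuts is at least as large.*

*Proof:* Fix $x\in X$ and lower $f_i(x)$ to $g_i(x)$ for every $i$. All cuts remain valid. If $x$ was returned by a subproblem of scenario $i$, then $g_i(x)=f_i(x)$ and this value is unchanged. Hence all answers remain correct, and the same run is possible on the modified instance. There $x$ has value $G(x)$, so a returned lower bound is at most $G(x)$. If $x\neq x^*$ violated (3), the output $x^*$ would be wrong on the modified instance. □

It therefore suffices to compete with collections of cuts. Fix a family $\mathcal G$ of at most $2^k$ functions on $X$, where $k\ge1$. Examples are the affine functions with a $k$-bit encoding, or the cuts of all subproblems that can be written, together with a value, in $k$ bits. The algorithm knows $\mathcal G$, but not which of its members are valid.

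Let $\emptyset\ne V\subseteq\mathcal G$, and let $1/\delta\geq4$ be an integer. A multiplier $\rho$ is *balanced* for $V$ if

$$|\{g\in V: g(x)\ge\rho(x)\}|\ge\frac\delta8|V|\quad\text{and}\quad|\{g\in V: g(x)>\rho(x)\}|\le\frac\delta2|V|\qquad\forall\,x\in X. \tag{4}$$

**Lemma 1** *Let $s$ be a positive integer and $q=4s/\delta$. Draw $g^1,\dots,g^q$ independently and uniformly from $V$, and let $\rho(x)$ be the $s$-th largest of $g^1(x),\dots,g^q(x)$. Then $\rho$ is balanced with probability at least $1-2^{n+1}e^{-s/6}$. In particular, a balanced multiplier of this form exists with $s=6(n+1)$.*

*Proof:* Fix $x$ and consider the nested sets $\{g\in V:g(x)\ge\tau\}$, $\tau\in\mathbb R$. Let $E$ be the largest of them with fewer than $\delta|V|/8$ members, and $E'$ the smallest with more than $\delta|V|/2$ members.

If the first inequality in (4) fails, at least $s$ draws fall in $E$, whereas the expected number is below $s/2$. If the second fails, fewer than $s$ draws fall in $E'$, whereas the expected number exceeds $2s$. By Chernoff's bounds these events have probability at most $e^{-s/6}$ and $e^{-s/4}$. Summing over $x\in X$ gives the claim. □

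Algorithm 1 has one processor per scenario. Processor $i$ maintains a function $\pi_i\le f_i$, and $\Pi=\sum_i\pi_i$. Each round begins by fixing a distribution $\mu$ that favors solutions with small $\Pi$. Each processor then works alone until no valid cut in $\mathcal G$ improves $\pi_i$ on a set of measure $\delta$ or more. We write $\mu[g>\pi]$ for the measure of $\{x:g(x)>\pi(x)\}$.

---

**Algorithm 1** Scenario decomposition with order statistics

**Input:** the family $\mathcal G$ and integers $C\ge1$, $R\ge2$

1. $r\leftarrow\lceil n/\log_2R\rceil$, $\ \delta\leftarrow1/((n+1)CR)$, $\ \pi_i\leftarrow0$ for all $i$
2. **repeat** $r$ **times**
3. &emsp;`Coordination:` rank $X$ by increasing $(\Pi(x),x)$, and let $\mu$ be the distribution proportional to $1/\mathrm{rank}(x)$
4. &emsp;`Lower bounding:` **for** $i=1$ to $N$ in parallel **do**
5. &emsp;&emsp;$V\leftarrow\{g\in\mathcal G:\ \mu[g>\pi_i]\ge\delta\}$
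6. &emsp;&emsp;**while** $V\ne\emptyset$ **do**
7. &emsp;&emsp;&emsp;choose $\rho$ balanced for $V$, of the form in Lemma 1 with $s=6(n+1)$
8. &emsp;&emsp;&emsp;let $\widehat x$ solve $\min\{f_i(x)-\rho(x):x\in X\}$
9. &emsp;&emsp;&emsp;**if** $f_i(\widehat x)<\rho(\widehat x)$ **then** delete from $V$ every $g$ with $g(\widehat x)>f_i(\widehat x)$
10. &emsp;&emsp;&emsp;**else** $\pi_i\leftarrow\max\{\pi_i,\rho\}$, and delete from $V$ every $g$ with $\mu[g>\pi_i]<\delta$
11. &emsp;&emsp;broadcast the multipliers accepted in line 10
12. `Upper bounding:` let $\bar x$ minimize $(\Pi(x),x)$, set $LB\leftarrow\Pi(\bar x)$ and evaluate $F(\bar x)$
13. **if** $(\Pi(x),x)>(F(\bar x),\bar x)$ for all $x\ne\bar x$ **then** declare $\bar x$ optimal

---

A multiplier is accepted only when line 8 has shown that $\rho\le f_i$. Thus $LB$ is always a lower bound for (1), and a point declared optimal is always $x^*$.

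**Lemma 2** *For any distribution $\mu$, lines 5–10 solve at most $7k/\delta$ subproblems and accept at most $k+1$ multipliers. Afterwards $\mu[g>\pi_i]<\delta$ for every $g\in\mathcal G$ that is valid for scenario $i$.*

*Proof:* Line 9 deletes every $g$ with $g(\widehat x)\ge\rho(\widehat x)$. By (4) this is at least a $\delta/8$ fraction of $V$. Since $|V|\le2^k$, this case occurs at most $1+(8k\ln2)/\delta$ times.

Averaging the second inequality in (4) over $\mu$ shows that the mean of $\mu[g>\rho]$ over $g\in V$ is at most $\delta/2$. Hence at most half of $V$ survives line 10, and this case occurs at most $k+1$ times. The total is at most $7k/\delta$ because $\delta\le1/4$.

A valid cut is never deleted in line 9. It is therefore absent in line 5 or deleted in line 10. In both cases $\mu[g>\pi_i]<\delta$ from then on, since $\pi_i$ only increases. □

**Proposition 2** *In each of its $\lceil n/\log_2R\rceil$ rounds, Algorithm 1 solves at most $7(n+1)kCR$ subproblems per scenario, and each processor broadcasts $O(n^2k^2CR)$ bits. For every collection of valid cuts from $\mathcal G$, the following hold.*

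1. *If the collection has at most $C$ cuts, then $LB\ge\min_XG$.*
2. *If it has at most $C$ cuts and is a certificate, then $x^*$ is declared optimal.*
3. *Let $\epsilon>0$ and suppose that $f_i\le M_i$ for positive constants $M_i$. If the collection has at most $\epsilon C$ cuts for each scenario, then $LB\ge\min_XG-\epsilon\sum_iM_i$.*

*Proof:* The counts follow from Lemma 2, since a multiplier is specified by $q=24(n+1)^2CR$ members of $\mathcal G$.

Because $\sum_{j\le2^n}1/j\le n+1$, each point of rank at most $j$ has measure at least $1/((n+1)j)$. Hence, in any round,

$$\text{if all points of }A\text{ have rank at most }j\text{ and }\mu(A)<C\delta,\text{ then }|A|<j/R. \tag{5}$$

If $\Pi(x)<G(x)$, then some cut of some scenario $i$ exceeds $\pi_i$ at $x$. For a collection of at most $C$ cuts, Lemma 2 therefore gives, at the end of the round,

$$\mu[G>\Pi]<C\delta. \tag{6}$$

For each part we define a set in terms of $\Pi$, and write $U$ and $U'$ for this set before and after a round. In each case $U'\subseteq U$, because $\Pi$ only increases.

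For part 1, let $v=\min_XG$ and $U=\{x:\Pi(x)<v\}$. The points of $U$ occupy the first $|U|$ ranks, and $G>\Pi$ on $U'$. By (5) and (6), $|U'|<|U|/R$ unless $U$ is already empty. Initially $|U|\le2^n\le R^r$, so the set is empty after $r$ rounds.

For part 2, let
$$U=\{x\ne x^*:\ (\Pi(x),x)<(F(x^*),x^*)\}.$$
Since $\Pi(x^*)\le F(x^*)$, the points of $U\cup\{x^*\}$ occupy the first $|U|+1$ ranks. By (3), $G>\Pi$ on $U'$, so $|U'|<(|U|+1)/R$. For $j\geq1$, it follows that $|U|+1\le R^j$ implies $|U'|+1\le R^{j-1}$. Initially $|U|+1\le R^r$, so the set is empty after $r$ rounds. Then $\bar x=x^*$ and the test in line 13 succeeds.

For part 3, let $M=\sum_iM_i$ and $U=\{x:\Pi(x)<v-\epsilon M\}$, where again $v=\min_XG$. At the end of a round, Lemma 2 gives
$$\mathbb E_\mu\big[\max\{G-\Pi,0\}\big]\le\sum_iM_i\,\mu[g_i>\pi_i]\le\epsilon MC\delta.$$
On $U'$ we have $G-\Pi>\epsilon M$, so $\mu(U')<C\delta$. We conclude as in part 1. □

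The choice $R=2$ gives $n$ rounds and $O(n^2kC)$ subproblems per scenario. Together with Proposition 1, this proves the guarantee stated in the introduction. The choice $R=n\geq2$ gives $O(n/\log n)$ rounds with polynomial work. If $k$ and $C$ are unknown, one can double both until optimality is declared. The number of rounds then grows by a factor $O(\log(2kC))$, and the work remains polynomial.

Part 3 is meant for large $N$. To come within $\epsilon\sum_iM_i$ of the best bound that uses $c$ cuts per scenario, take $C=\lceil c/\epsilon\rceil$. The number of subproblems on each processor and the size of the multipliers are then independent of $N$.

The subproblem in line 8 has a familiar form. With a sufficiently large constant $L$, it is

$$\min\Big\{f_i(x)-\eta:\ \ \eta\le g^j(x)+L(1-z_j)\ \ \forall j,\ \ \sum_{j=1}^qz_j=s,\ \ z\in\{0,1\}^q,\ x\in X\Big\}.$$

For affine cuts and mixed-integer linear recourse, this is a mixed-integer linear program in one scenario with $q$ additional binary variables. In the master problem, $\theta_i\ge\rho(x)$ says that $\theta_i\geq g^j(x)$ for all but at most $s-1$ indices $j$.

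Finally, the proofs of parts 1 and 2 use only that a sum is nondecreasing in each term. They remain valid when the sums defining $F$, $G$ and $\Pi$ are replaced by a common nondecreasing function. This covers worst-case, conditional value-at-risk and distributionally robust objectives.

## 3 Optimality of the algorithm

Algorithm 1 multiplies the number of subproblems by a factor of order $n^2Nk$, uses up to $n$ rounds, and needs nonlinear multipliers. This section addresses the following question:

> Can an algorithm avoid any of these costs if it is promised that a short certificate exists?

The bounds below apply to randomized algorithms that return $x^*$ with probability at least $2/3$, however ties in (2) are broken. Each proof uses a random instance, so we may fix the random bits and treat the algorithm as deterministic. When we run an algorithm outside its promise, we stop it once its budget is exhausted.

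### 3.1 The number of subproblems

**Proposition 3** *Let $N\ge4$, $C\ge2N$, $k\ge n$ and $m:=\lfloor C/2\rfloor\lfloor k/n\rfloor\le2^n$. There are a family $\mathcal G$ of at most $2^k$ functions and a class of instances, each with a certificate of at most $C$ cuts from $\mathcal G$, on which every algorithm based on (2) needs at least $Nm/48=\Omega(NkC/n)$ subproblems in the worst case.*

*Proof:* Let $|X|=m$. For each $x$ independently, choose a uniform scenario $\sigma(x)$. Put $f_i^0(x)=1$ if $i=\sigma(x)$, and $f_i^0(x)=0$ otherwise. Obtain $f$ from $f^0$ by setting all values at an independent uniform point $u$ to zero. Then $u$ is the unique optimum.

Let $\mathcal G$ consist of the indicator functions of nonempty sets of at most $\lfloor k/n\rfloor$ points. Splitting the support of each $f_i$ into such sets gives a certificate with at most $N+\lfloor C/2\rfloor\le C$ cuts.

To answer (2), read the values $f_i(x)$, $x\in Y$, in order of decreasing $\rho(x)$ until a zero is met or $Y$ is exhausted. The best point read is optimal. Thus $T$ subproblems read at most $T$ zeros.

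Run the algorithm on $f^0$, and call $x$ *exposed* if $f^0_{\sigma(x)}(x)$ is read. Let $a=\lfloor N/4\rfloor\ge N/8$. The probability that $\sigma(x)$ is among the first $a$ distinct scenarios read at $x$ is at most $1/4$. Every other exposed point accounts for at least $a$ zeros. So the expected number of exposed points is at most $m/4+T/a$.

Unless $u$ is exposed, the runs on $f$ and $f^0$ coincide. The success probability is therefore at most $1/m+1/4+T/(am)$. Since $m\ge4$, we need $T\ge am/6$. □

Taking $m=2^n$ in this construction shows why ties matter. The optimal value is zero and is a lower bound without any cut, yet finding $u$ takes $\Omega(N2^n)$ subproblems. Thus part 2 of Proposition 2 would be false if (3) were weakened to $\min_XG\ge F(x^*)$.

### 3.2 The number of rounds

We now allow unlimited local computation. In each round the processors simultaneously broadcast messages that depend on their own scenario and on earlier messages. The output is determined by the messages. A total of $b$ bits means that, for fixed random bits, there are at most $2^b$ transcripts. The instance below is in the spirit of the curve intersection problem of [5], and its analysis is a pointer chasing argument [15, 17].

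**Proposition 4** *Let $1\le r<n$ and $t=2^{\lfloor n/(r+1)\rfloor}$. There is a class of two-scenario instances, each with a certificate of at most four affine cuts specified by $O(n)$ bits, on which every algorithm with $r$ rounds must communicate at least $t/(18r^2)$ bits in the worst case.*

*Proof:* By binary expansion, identify $X$ with the integers $0\le z<t^{r+1}$. Their base $t$ digits $z_0,\dots,z_r$, most significant first, describe the leaves of a $t$-ary tree. Each internal node carries an independent uniform pointer in $\{0,\dots,t-1\}$. Scenario 1 owns the even levels and scenario 2 the odd levels. Let $p_j(z)$ be the pointer at the level $j$ ancestor of $z$, and let $z^*$ be the leaf reached by following pointers from the root. Define

$$\sigma_i(z)=\sum_{j=0}^r(4t)^{r-j}\big(z_j-2p_j(z)\,\mathbf 1[i\text{ owns level }j]\big),\qquad f_i(z)=L+\sum_{y<z}(2\sigma_i(y)+1),$$

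where the fixed integer $L=2^{O(n)}$ makes $f_i$ nonnegative.

Suppose that $z<z'$ first differ in digit $j$. Between $z$ and $z'$, the earlier terms of $\sigma_i$ agree and term $j$ increases by at least $(4t)^{r-j}$. The later terms change in total by at most $3(t-1)(4t)^{r-j}/(4t-1)$, which is smaller. So $\sigma_i$ is increasing and $f_i$ is convex in $z$. Next,
$$\sigma_1(z)+\sigma_2(z)=2\sum_j(4t)^{r-j}(z_j-p_j(z))$$
is an even integer with the sign of $z-z^*$, because its first nonzero term dominates. Hence $F(z+1)-F(z)$ is negative for $z<z^*$ and positive for $z\ge z^*$. The unique optimum is $z^*$. The lines that interpolate each $f_i$ between $z^*$ and its neighbors form a certificate.

Let $v_j$ be the level $j$ node on the path to $z^*$, and $P_j$ its pointer. Let $T_j$ consist of $v_j$ and the messages of the first $j$ rounds. Fixing $T_j$ imposes separate conditions on the two processors' inputs, so these inputs are independent given $T_j$. Let $e_j$ be the expected total variation distance from uniform of the law of $P_j$ given $T_j$. Then $e_0=0$.

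For $j<r$, let $W$ be the message sent in round $j+1$ by the owner of level $j+1$. Let $Q_c$ be the pointer at child $c$ of $v_j$, and $d(c)$ the distance from uniform of its law given $(T_j,W)$. Given $T_j$, the rest of $T_{j+1}$ depends only on the other processor's input. By conditional independence, $e_{j+1}=\mathbb E\,d(P_j)$, and conditioning on $W$ does not change the law of $P_j$ given $T_j$. Since $0\le d\le1$,
$$e_{j+1}\le e_j+\frac1t\sum_c\mathbb E\,d(c).$$

Given $v_j$, the $Q_c$ are independent and uniform. Their conditional mutual informations with the messages therefore sum to at most $b$ bits. By the inequalities of Pinsker and Jensen, the last term is at most $\sqrt{b/(2t)}$.

The output is determined by $T_r$, and its last digit must equal $P_r$. So the success probability is at most $1/t+e_r\le1/2+r\sqrt{b/(2t)}$, which gives $b\geq t/(18r^2)$. □

On these instances Algorithm 1, with $R=\lceil2^{n/r}\rceil$, identifies $x^*$ within $r$ rounds using $n^{O(1)}2^{n/r}$ bits. The tradeoff in Proposition 2 is thus tight up to one round and polynomial factors. In particular, polynomial communication requires $\Omega(n/\log n)$ rounds.

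### 3.3 Linear multipliers

Call (2) a *linear subproblem* if $\rho$ is linear and $Y$ is obtained from $X$ by fixing variables and deleting explicitly listed points. This includes the subproblems of [1] and [8]. The following construction adapts Angluin's method of approximate fingerprints [3].

**Proposition 5** *For all large even $n$ there is a class of two-scenario instances on $X=\{0,1\}^n$ with these properties. Each instance is certified by a branch and bound tree with at most $2n$ leaves and zero multipliers. Every algorithm that solves the class with at most $T$ linear subproblems, each deleting at most $T$ points, has $T=n^{\Omega(\log n)}$.*

*Proof:* A subcube with at most $T$ points deleted is a union of at most $nT$ subcubes (cf. [4]). Variables can be fixed by large linear multipliers. It therefore suffices to prove the bound when $Y=X$ throughout.

Let $n=2m$, $t=\lceil m^{2/3}\rceil$ and $h=\lfloor\log_{16}n\rfloor$. Put $a_j=x_j+x_{m+j}-1$ and $b_j=x_j-x_{m+j}$. Exactly one of $a_j,b_j$ is nonzero, and it equals $\pm1$. Let $B_1$ be the set of points with at most $t$ nonzero $b_j$, and $B_2$ the set with at most $t$ nonzero $a_j$. We claim that for uniform $u\in X$ and affine $\ell$,

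$$\ell\le0\text{ on }B_i\quad\Longrightarrow\quad\Pr[\ell(u)>0]\le e^{-t^2/(2m)}. \tag{7}$$

Write $\ell=\beta+\sum_j\xi_j$ with $\xi_j=\alpha_ja_j+\gamma_jb_j$. Order the indices so that $c_j=\max\{|\alpha_j|,|\gamma_j|\}$ is nonincreasing. Some point of $B_i$ has $\xi_j=c_j$ for $j\le t$ and $\xi_j\ge0$ otherwise, so $\beta+\sum_{j\le t}c_j\le0$. If $\bar\xi_j$ is $\xi_j$ truncated to $[-c_t,c_t]$, it follows that $\ell\le\sum_j\bar\xi_j-tc_t$. At $u$ the $\bar\xi_j$ are independent and symmetric, so Hoeffding's inequality gives (7). The case $c_t=0$ is immediate.

Draw $2h-1$ independent uniform indices from $\{1,\dots,m\}$. Let $X_1$ consist of the points of $B_1$ for which fewer than $h$ of these draws have $b_j\ne0$. Define $X_2\subseteq B_2$ in the same way using $a_j$. For an independent uniform $u$, let $f_i$ be zero on $X_i\cup\{u\}$ and one elsewhere.

Branch on the at most $4h-2$ variables that belong to the drawn indices. In each resulting subcube, at least $h$ draws have $b_j\ne0$ or at least $h$ have $a_j\ne0$. So the subcube misses $X_1$ or $X_2$. At most $n$ further branchings isolate $u$. The tree has at most $2n$ leaves, and on every leaf other than $\{u\}$ some $f_i$ is identically one. This certifies that $u$ is the unique optimum.

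Now run the algorithm on the fixed instance in which $f_i^0$ is zero on $B_i$ and one elsewhere. Each subproblem returns a point $\widehat x$ and an affine cut $\ell\le f_i^0$ that is tight at $\widehat x$. This answer is also correct for $f$ unless $\ell(u)>0$ or $\widehat x\in B_i\setminus X_i$. The latter event has probability at most $\binom{2h-1}{h}(t/m)^h\le(4t/m)^h$.

Break ties for $f$ in favor of the answer for $f^0$. The success probability is then at most
$$2^{-n}+T\big(e^{-t^2/(2m)}+(4t/m)^h\big)=2^{-n}+T\,n^{-\Omega(\log n)}.\qquad\square$$

The indicator functions of the leaves other than $\{u\}$ form a certificate, so we may take $k=C=2n$. Algorithm 1 therefore solves these instances with $O(n^4)$ subproblems.

We end this section by noting that the analogous obstruction does not arise for proofs by deletion alone. Suppose that deleting a set $S^*$ raises the Lagrangian bound above the optimal value. Modify Ahmed's algorithm to solve the Lagrangian dual exactly, and to evaluate and delete all points used by a basic optimal solution of its convex hull formulation. There are at most $N(n+1)$ such points. While the bound is at most the optimal value, one of them must lie in $S^*$. Hence this variant stops within $|S^*|+1$ iterations.

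## 4 Computational complexity

As written, Algorithm 1 ranks all of $X$ and manipulates subsets of $\mathcal G$. Both tasks can be replaced by sampling. We use a theorem of Bellare, Goldreich and Petrank [6]: given an NP oracle, one can draw a uniform element of a nonempty set of $k$-bit strings with a polynomial-time membership test in expected polynomial time. An exact solver for 0-1 linear programs serves as an NP oracle.

**Proposition 6** *Suppose that membership in $X$ can be tested in polynomial time, that the members of $\mathcal G$ can be evaluated in polynomial time from $k$-bit codes, and that all function values are rationals of polynomial length. Then Algorithm 1 has a randomized version with the same number of rounds and at most $112(n+1)kCR$ subproblems per scenario and round. Its remaining work takes expected time polynomial in $n,N,k,C,R$ given a 0-1 solver. Its bounds and declarations are always correct, and parts 1–3 of Proposition 2 hold with probability at least $4/5$.*

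*Proof:* We first replace $\mu$, using the hashing idea of Valiant and Vazirani [16]. Choose $h\in\{1,\dots,n+1\}$ uniformly, and then choose $A\in\{0,1\}^{h\times n}$ and $b\in\{0,1\}^h$ uniformly. Return the point of least rank in $\{x\in X:Ax\equiv b\pmod2\}$, or the point of rank one if this set is empty. By bisection this takes polynomially many solver calls, as do the minimization and the test in lines 12–13.

Let $\mu$ be the law of the returned point. For a point of rank $j$, consider the $h$ with $2j\le2^h<4j$. Distinct points satisfy the congruence pairwise independently, so with this $h$ the point is returned with probability at least $2^{-h}(1-j2^{-h})\ge1/(8j)$. Hence (5) holds with $\delta=1/(8(n+1)CR)$.

In each round, broadcast $m$ fresh samples from $\mu$. The processors run lines 5–10 with the empirical distribution $\widehat\mu$ in place of $\mu$, and with $\delta/2$ in place of $\delta$. Lemma 2 allows $14k/\delta$ subproblems per scenario and round. We abort any run that exceeds the counts in that lemma. Let $Q=14rNk/\delta$.

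Membership of a code in $V$ can now be tested in polynomial time from the samples, the accepted multipliers and the recorded values $f_i(\widehat x)$. The solver decides whether $V$ is empty, and [6] supplies the draws in Lemma 1. Take $s=6(n+1+\lceil\ln(10Q)\rceil)$ and $q=8s/\delta$. With probability at least $9/10$, all multipliers drawn are then balanced.

It remains to pass from $\widehat\mu$ to $\mu$. Given the state at the start of a round, the final $\pi_i$ belongs to a set of at most $(2^{kq}+1)^{k+1}$ functions that does not depend on the samples. For each such function $\pi$ and each $g\in\mathcal G$ with $\mu[g>\pi]\ge\delta$, Chernoff's bound gives
$$\Pr\big[\,\widehat\mu[g>\pi]<\delta/2\,\big]\le e^{-m\delta/8}.$$
For a suitable $m=O((k^2q+\ln(Nn))/\delta)$, with probability at least $9/10$ none of these events occurs for any processor or round. If the multipliers are also balanced, every valid cut satisfies $\mu[g>\pi_i]<\delta$ after each round, and the proof of Proposition 2 applies. In every run $\pi_i\le f_i$, so the output is never incorrect. □

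None of the auxiliary 0-1 programs contains a recourse problem. They see the scenarios only through recorded objective values and accepted multipliers. The results bound the number and size of the problems solved, not the time a solver needs for them. The additional binary variables may make line 8 much harder than a linear subproblem, and we have not tested the method computationally.
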